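# Sharp Limits on the Information Retained about Discarded Data in Replay-based Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replay-based continual learner stores a few exemplars of each task and discards the rest. The analysis of Wen et al. treats the final model as conditionally independent of the discarded examples, which fails once each task starts from the previous weights. We ask how large the neglected information can be, and whether rehearsing the exemplars can keep it from decaying. For stochastic gradient Langevin dynamics (SGLD) we find the worst case exactly. For every data distribution and every schedule of Lipschitz constants and noise levels, the maximum is attained by a scalar linear recursion. Hence, with convex losses, no buffer preserves more information about the earlier model than adding noise alone. The comparison extends to another convex measure of information if and only if that measure is submodular. For nonconvex losses, we bound retention by the expected Hessian spectrum along the trajectory. Permanent retention is then possible, but for linear predictors with a strongly convex current objective it is at most proportional to the number of exemplars, in every dimension.

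## I. Introduction

Continual learning trains one model on a sequence of tasks. Replay is the standard defence against forgetting: a few exemplars of each finished task are stored and mixed into later training [2], [3]. Wen et al. [1] bound the generalization error of such learners by mutual information (MI) terms. For a past task with dataset $D^i$ and buffer $M^i$, they use the identity

$$I(W;D^i\setminus M^i\mid M^i)=0, \tag{1}$$

where $W$ is the final model. This is correct for a learner that is retrained from scratch at every stage. In practice, each stage inherits weights that have seen all of $D^i$. The left side of (1) then measures what the model still knows about examples that are no longer stored.

We ask how large this quantity can be, and whether replay can keep it alive. There are two obstacles. Bounds that add one term per SGLD step, such as [1, Theorem IV.3], do not register forgetting. The sharp tools that do register it compare two datasets at a time, whereas MI involves all datasets at once.

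We overcome both by representing the final model as a function of one sequence of Gaussian observations, valid for all datasets simultaneously. Our contributions are as follows:

- We determine the largest information that a noisy iteration with prescribed Lipschitz constants can retain about an arbitrary source. For convex losses, the relevant signal-to-noise ratio is given by an isotonic regression of the training schedule.
- We obtain a sharp forgetting curve for the discarded data. The buffer and selection terms of [1] are each bounded by a single log-determinant, and mini-batch variance contributes a factor of order $\log R$ over $R$ steps.
- We characterize the measures of information for which the comparison holds. It covers reconstruction probabilities, but replay can amplify a single attribute by an unbounded factor.
- For nonconvex losses, we replace the worst Hessian eigenvalue by the expected spectrum. This gives a second exact extremal theorem and a limit on what each exemplar can protect.

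## II. Related Work

### A. Replay-based Continual Learning

Wen et al. [1] split the generalization error into an ideal gap and a memory compression gap, and control both by MI in the manner of Xu and Raginsky [5]. Gong et al. [4] give a layer-wise version and account for inherited dependence by accumulating per-step contributions. Neither work determines how fast information about discarded examples must disappear.

### B. Information-theoretic Analysis of Noisy Iterations

Step-by-step MI bounds for SGLD go back to Pensia et al. [6]. Wang et al. [7] add decay factors through strong data processing. Liang et al. [8] prove rates at which Langevin iterates become independent of their initialization.

Our closest precedent is privacy amplification by iteration [9], [10], especially the shifted interpolation of Bok et al. [11]. We take from these works the idea of spreading a discrepancy over later noise. Their results concern pairs of datasets. Combined with the inequalities of Haussler and Opper [12], they would give Theorem IV.1 with four times the signal-to-noise ratio. Our theorem supplies the exact value and the extremizer.

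For a single Gaussian observation, Aishwarya and Li [13] proved that contracting the input decreases output entropy. Mourtada [14] proved the corresponding fact for the Wills functional. Our one-step lemma is a Gaussian interpolation of Slepian–Kahane type [15]. Section VI uses a discrete Bismut formula [17], the idea of controlling only unstable directions [18], and the passage from Fisher information to MI described in [19].

## III. Preliminaries

### A. Basic Notations

Logarithms are natural. We write $\mathbf I$ for the identity, $|A|$ for the determinant, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $H_R=\sum_{r=1}^R1/r$, and let $\operatorname{iso}(s)$ be the Euclidean projection of $s$ onto the nondecreasing sequences.

The vectors $N,N_1,N_2,\dots$ are independent standard Gaussians, independent of the data. For a random vector $\Xi$ in $\mathbb R^p$ or $\ell^2$, define

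$$G(\Xi;\tau)=I(\Xi;\sqrt\tau\,\Xi+N).$$

If $\Xi$ has a finite second moment, the maximum entropy property of Gaussians gives

$$G(\Xi;\tau)\le\tfrac12\log\big|\mathbf I+\tau\operatorname{Cov}(\Xi)\big|. \tag{2}$$

### B. Warm-started Replay

The datasets $D^1,\dots,D^t$ are independent, and $D^i$ consists of $n$ i.i.d. examples from $\mu_i$. An independent, uniformly random selection $U^i$ of $\tilde n$ indices defines the buffer $M^i$. The discarded set is $\bar M^i=D^i\setminus M^i$.

Each stage has $R$ steps and starts where the previous stage ended. From a fixed $W_0\in\mathbb R^d$, the learner runs

$$W_r=W_{r-1}-\eta\nabla F_r(W_{r-1})+\xi N_r. \tag{3}$$

As in [1], the objective $F_r$ in stage $k$ is the sum of the average losses on mini-batches from $M^1,\dots,M^{k-1},D^k$. Batch indices are independent of the data, the selections and the noise. We write $W^{(k)}=W_{kR}$ and $W=W^{(t)}$.

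For a real $\alpha<1/\eta$, call $F$ *$\alpha$-convex* if $F-\frac\alpha2\|\cdot\|^2$ is convex and has a $(2/\eta-2\alpha)$-Lipschitz gradient. The map $w\mapsto w-\eta\nabla F(w)$ is then $(1-\eta\alpha)$-Lipschitz. The case $\alpha=0$ is convexity with the usual step-size condition. Assumptions on $F_r$ are required for every value of the data.

### C. Noisy Iterations and the Linear Benchmark

Let $X$ be a random *source* in a standard Borel space, with features $\phi(X)$ in $\mathbb R^p$ or $\ell^2$. Starting from a fixed point, consider

$$W_r=T_r(W_{r-1},X)+\xi_rN_r,\qquad r=1,\dots,K. \tag{4}$$

Here $\xi_r>0$, and the measurable maps $T_r$ satisfy

$$\|T_r(w,x)-T_r(w',x')\|\le c_r\|w-w'\|+s_r\|\phi(x)-\phi(x')\| \tag{5}$$

for constants $c_r,s_r\ge0$. In applications, $X$ is one part of the data and we condition on the rest.

The simplest such iterations are the linear recursions

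$$W_r=\gamma_rW_{r-1}+s_r\phi(X)+\xi_rN_r,\qquad 0\le\gamma_r\le c_r. \tag{6}$$

Each is SGLD on a sequence of quadratics, and its last iterate is a Gaussian observation of $\phi(X)$. The largest signal-to-noise ratio among them is

$$\tau=\max_{0\le\gamma_r\le c_r}\frac{\big(\sum_ra_rs_r\big)^2}{\sum_ra_r^2\xi_r^2},\qquad a_r=\prod_{k>r}\gamma_k. \tag{7}$$

## IV. Mutual Information Bounds

This section shows that no iteration retains more than the linear benchmark, and applies the result to replay. All proofs are in the Appendix.

### A. The Extremal Iteration

**Theorem IV.1.** *For every law of $X$, every iteration satisfying (4) and (5) obeys*

$$I(X;W_K)\le G(\phi(X);\tau).$$

*When $d=p<\infty$, a recursion of the form (6) attains equality. If $c_r=1$ and $\xi_r=\xi$ for all $r$, then*

$$\tau=\|\operatorname{iso}(s)\|^2/\xi^2.$$

Theorem IV.1 needs no smoothness or Gaussianity of the source, and the same recursion is extremal for every source law. The isotonic formula shows how the schedule matters. If $s$ is nondecreasing, then $\tau=\sum_rs_r^2/\xi^2$, and every step counts in full. If $s$ is nonincreasing, as it is for discarded data, then $\tau=(\sum_rs_r)^2/(K\xi^2)$.

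### B. Replay versus No Training

The first consequence needs no assumption on how task $i$ was learned.

**Theorem IV.2.** *Let $i<t$, and suppose that all objectives after stage $i$ are $\alpha$-convex. Let $V$ collect $M^1,\dots,M^i$ and all later datasets, selections and batch indices. Let $\widetilde W$ be the final model obtained when all these objectives are replaced by $\frac\alpha2\|w\|^2$. Then*

$$I(W;\bar M^i\mid M^i)\le I(W;W^{(i)}\mid V)\le I(\widetilde W;W^{(i)}\mid V).$$

For $\alpha=0$, the comparison model is $W^{(i)}$ plus the accumulated noise. Thus convex replay never preserves more information about the earlier model than taking no gradient steps at all. Replay can still improve on training with the new task alone, and it continues to supply information about the exemplars themselves.

### C. Log-determinant Bounds

To obtain explicit rates, assume that

$$\nabla\ell(w,z)=g(w)+A(w)\psi(z),\qquad\|A(w)\|\le1, \tag{8}$$

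where $\psi(z)$ is a square-integrable feature vector in $\mathbb R^p$ or $\ell^2$. Put $\Sigma_i=\operatorname{Cov}_{\mu_i}(\psi)$ and $\kappa=\eta^2R/\xi^2$.

**Theorem IV.3.** *Assume (8), full batches and $0$-convex objectives. For $i<t$,*

$$I(W;\bar M^i\mid M^i)\le G\Big(\frac1n\sum_{z\in\bar M^i}\psi(z);\frac{\kappa}{t-i+1}\Big)\le\frac12\log\Big|\mathbf I+\frac{\kappa(n-\tilde n)}{(t-i+1)n^2}\Sigma_i\Big|. \tag{9}$$

*The first inequality is an equality if $i=1$, $\ell(w,z)=\langle w,\psi(z)\rangle$ and $\Sigma_k=0$ for $k>1$. The second is an equality for Gaussian features. Moreover,*

$$I(W;M^i)\le\frac12\log\Big|\mathbf I+\kappa\Big(\frac{\tilde n}{n^2}+\frac{t-i}{\tilde n}\Big)\Sigma_i\Big|,\qquad I(W;D^t)\le\frac12\log\Big|\mathbf I+\frac\kappa n\Sigma_t\Big|,$$

$$I(W;U^i\mid D^i)\le\frac12\log\Big|\mathbf I+\kappa(t-i)\frac{n-\tilde n}{n\tilde n}\Sigma_i\Big|.$$

By (9), information about discarded data decays at least as fast as the reciprocal of the task's age, and this rate is attained. The same proof applies to discarded labels in logistic regression: condition on the inputs and take $\psi(x,y)=-yx$.

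Suppose also that $\ell(w,Z)$ is $\sigma$-subgaussian for every $w$. Applying [5, Theorem 1] to each task bounds the generalization error of [1] without using (1):

$$|\mathrm{gen}_W|\le\sum_{i<t}\sqrt{2\sigma^2I(W;M^i)/\tilde n}+\sqrt{2\sigma^2I(W;D^t)/n}.$$

Theorem IV.3 therefore gives a warm-start bound with the number of steps inside the logarithm. Without convexity or (8), the bound of [1] instead sums one log-determinant per step.

We next allow mini-batches, in the single-stage setting of [1, Theorem IV.3].

**Theorem IV.4.** *Assume (8) and $0$-convex objectives. Run one stage of $R$ steps from a fixed point. At each step, independently draw a uniform batch of $b$ exemplars from $M^i$. Then*

$$I(W_R;M^i)\le\frac{\tilde n}2\log\left|\mathbf I+\frac{\eta^2}{\xi^2\tilde n}\left(\frac R{\tilde n}+H_R\Big(\frac1b-\frac1{\tilde n}\Big)\right)\Sigma_i\right|.$$

Charging each step separately corresponds to replacing $H_R$ by $R$. For $b\ll\tilde n$, the isotonic projection thus reduces the signal-to-noise ratio by a factor of order $\min\{\tilde n/b,\ R/H_R\}$, at every noise level.

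## V. Criterion-based Bounds

This section identifies the other notions of retention that obey Theorem IV.1.

### A. A Characterization

Let $X$ take values in $\{1,\dots,L\}$. A *criterion* is a continuous, convex, positively homogeneous function $\Phi:[0,\infty)^L\to\mathbb R$. It scores an observation $Y$ by $\mathbb E\,\Phi(P_{X|Y})$. The optimal payoff of every finite Bayesian decision problem has this form. A criterion is *submodular* if

$$\Phi(q\vee q')+\Phi(q\wedge q')\le\Phi(q)+\Phi(q'),$$

where maxima and minima are taken coordinatewise.

**Theorem V.1.** *A criterion $\Phi$ satisfies*

$$\mathbb E\,\Phi(P_{X|W_K})\le\mathbb E\,\Phi\big(P_{X|\sqrt\tau\phi(X)+N}\big) \tag{10}$$

*for all priors, feature maps and iterations obeying (4) and (5) if and only if it is submodular.*

Submodular criteria include:

- negative entropy, which gives MI;
- $\max_xq_x$, which gives the probability of exact reconstruction;
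- the sum of the $k$ largest coordinates, which gives reconstruction with $k$ guesses;
- $\|q\|_a$ for $a>1$, which gives Arimoto's information of order $a$.

For $L=2$ every criterion is submodular, so (10) contains a two-point Gaussian comparison of the type proved in [11].

### B. Individual Attributes

Information about a function of the source behaves differently.

**Theorem V.2.** *Let $d=\eta=\xi=1$ and $F_r(w)=\frac12\min(w,0)^2-w$. For every $k\ge1$, there are a finitely supported $W_0$ and an unbiased bit $\Theta=\Theta(W_0)$ such that, as $K\to\infty$,*

$$I(\Theta;W_K)=\Omega(K^{-1}),\qquad I(\Theta;W_0+\sqrt KN)=O(K^{-k-1}).$$

A fixed convex objective can thus preserve one attribute far better than noise alone, although it cannot increase the total information. By Theorem IV.1, the rate $1/K$ is the slowest possible.

## VI. Spectrum-based Bounds for Nonconvex Losses

For nonconvex objectives, Theorem IV.1 charges every direction for the most negative Hessian eigenvalue. We now use the whole spectrum.

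In this section, (3) runs for $K$ steps from a random $W_0$ independent of the noise. The objectives are deterministic $C^2$ functions with bounded Hessians. For replay, take $W_0=W^{(i)}$ and condition on $V$; the first inequality of Theorem IV.2 does not use convexity.

A law $P$ satisfies the log-Sobolev inequality $\mathrm{LSI}(v)$ if

$$D(Q\|P)\le\frac v2\,\mathbb E_Q\Big\|\nabla\log\frac{dQ}{dP}\Big\|^2$$

whenever $dQ/dP$ is positive and $C^1$. This holds for every $\sqrt v$-Lipschitz image of a standard Gaussian vector.

### A. Trajectory-dependent Bounds

**Theorem VI.1.** *Let $\sigma_{r,1}\ge\dots\ge\sigma_{r,d}$ be the singular values of $\mathbf I-\eta\nabla^2F_r(W_{r-1})$. Choose $\delta_0=1$, $\delta_K=0$ and any positive numbers $\delta_1,\dots,\delta_{K-1}$. Put*

$$\bar\tau=\frac1{d\xi^2}\sum_{r=1}^K\sum_{j=1}^d\mathbb E\,(\delta_{r-1}\sigma_{r,j}-\delta_r)_+^2.$$

*If $W_0$ satisfies $\mathrm{LSI}(v)$, then $I(W_0;W_K)\le dv\bar\tau/2$. If $W_0$ is Gaussian with covariance $v\mathbf I$, then $I(W_0;W_K)\le\frac d2\log(1+v\bar\tau)$.*

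Optimizing the numbers $\delta_r$ gives a second exact result. Write $A_-$ for the negative part of a symmetric matrix $A$.

**Theorem VI.2.** *Let $W_0$ be Gaussian with covariance $v\mathbf I$, and let $\lambda\ge0$. Suppose that $\nabla^2F_r\preceq(2/\eta)\mathbf I$ and $\mathbb E\|(\nabla^2F_r(W_{r-1}))_-\|_F^2\le d\lambda^2$ for all $r$. Then*

$$I(W_0;W_K)\le\frac d2\log\left(1+\frac{v}{\xi^2\sum_{r=1}^K(1+\eta\lambda)^{-2r}}\right),$$

*with equality for $F_r(w)=-\frac\lambda2\|w\|^2$.*

Retention is therefore controlled by the root mean square of the negative curvature. If at most $m$ eigenvalues are negative and all are at least $-\beta$, one may take $\lambda=\beta\sqrt{m/d}$. An analysis through Lipschitz constants must take $\lambda=\beta$.

### B. Retention per Exemplar

For a linear predictor, an exemplar contributes a loss $h(\langle w,x\rangle,y)$. Its Hessian has rank at most one, even when $h$ is nonconvex.

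**Theorem VI.3.** *Suppose that each $F_r$ is an $\alpha$-convex $C^2$ function, with $\alpha>0$, plus the losses of at most $m$ such exemplars. Suppose that each gradient step is $c$-Lipschitz, with $c>1$, and put $\gamma=\max\{1/c,\ 1-\eta\alpha\}$. If $W_0$ satisfies $\mathrm{LSI}(v)$, then*

$$I(W_0;W_K)\le\underbrace{\frac{mv}{2\xi^2}\cdot\frac{(c-\gamma)^2}{1-\gamma^2}}_{\text{permanent}}+\underbrace{\frac{dvc^2}{2\xi^2}\gamma^{2K-2}}_{\text{transient}}.$$

*For $m\le d$, there is an instance in which $I(W_0;W_K)\to\frac m2\log\big(1+v(c^2-1)/\xi^2\big)$.*

With the other parameters fixed, the largest permanent retention is thus of order $m$, whatever the dimension $d\ge m$. When $c(1-\eta\alpha)\le1$, the permanent term equals $mv(c^2-1)/(2\xi^2)$, and its constant is sharp as $v\to0$. In this sense each exemplar protects one direction, even if training rotates the Hessian arbitrarily.

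## VII. Conclusion

We determined the worst-case information that warm-started replay retains about discarded data. With convex losses, linear dynamics are extremal, and replay cannot slow the loss of total information caused by noise. Permanent retention requires steps that expand some direction.

Our sharpness statements concern information rather than generalization error, and we do not claim that Theorem IV.4 is tight. We also leave open whether permanent retention is nearly linear in $m$ when $\alpha=0$. In that case our upper bound has order $\sqrt{md}$.

## Appendix A. Preparatory Definitions and Lemmas

For a criterion $\Phi$ and a vector-valued function $f$ on $\{1,\dots,L\}$, define

$$\Gamma_f\Phi(q)=\mathbb E\,\Phi(Q^f),\qquad Q^f_x=q_x\exp\big(\langle f(x),N\rangle-\tfrac12\|f(x)\|^2\big).$$

The expectation exists because $|\Phi(q)|\le C\|q\|_1$. We use three properties.

1. If $q$ is a probability vector, then $\Gamma_f\Phi(q)$ is the score of the observation $f(X)+N$ under the prior $q$. This follows from Bayes' rule and homogeneity.
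2. The operator $\Gamma_f$ averages positive coordinatewise rescalings. It therefore preserves criteria, submodularity and pointwise inequalities.
3. The operator depends only on the Gram matrix of $f$, and $\Gamma_f\Gamma_g=\Gamma_{(f,g)}$. Hence these operators commute, and $\Gamma_{\sqrt a\phi}\Gamma_{\sqrt b\phi}=\Gamma_{\sqrt{a+b}\,\phi}$.

Let $e(x)$ be the $x$th standard basis vector, and put $\Phi^\epsilon=\Gamma_{\epsilon e}\Phi$. Then $\Phi^\epsilon\to\Phi$ pointwise as $\epsilon\to0$, and $|\Phi^\epsilon(q)|\le C\|q\|_1$.

**Lemma A.1 (Gaussian interpolation).** *Let $B_{xy}(q)=q_xq_y\,\partial_x\partial_y\Phi^\epsilon(q)$ and $h_\theta=(\sqrt{1-\theta}f,\sqrt\theta g)$. For positive $q$,*

$$\Gamma_g\Phi^\epsilon(q)-\Gamma_f\Phi^\epsilon(q)=-\frac14\sum_{x\ne y}\big(\|g(x)-g(y)\|^2-\|f(x)-f(y)\|^2\big)\int_0^1\mathbb EB_{xy}(Q^{h_\theta})\,d\theta. \tag{11}$$

*In particular, if $\Phi$ is submodular and $\|f(x)-f(y)\|\le\|g(x)-g(y)\|$ for all $x,y$, then $\Gamma_f\Phi\le\Gamma_g\Phi$.*

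*Proof.* The function $\Psi(z)=\Phi^\epsilon(e^{z_1},\dots,e^{z_L})$ is a Gaussian convolution. It is smooth, and each derivative is bounded by a multiple of $\sum_xe^{z_x}$. This justifies the differentiations below.

At $q=e^z$ we have $B=\nabla^2\Psi-\operatorname{diag}(\nabla\Psi)$. The rows of $B$ sum to zero, by homogeneity.

Let $S^\theta$ be the Gram matrix of $h_\theta$. The vector $\log Q^{h_\theta}$ is Gaussian, with covariance $S^\theta$ and mean $\log q-\frac12\operatorname{diag}S^\theta$. Write $\dot S=S^1-S^0$. Gaussian integration by parts gives

$$\frac d{d\theta}\mathbb E\,\Phi^\epsilon(Q^{h_\theta})=\frac12\sum_{x,y}\dot S_{xy}\,\mathbb EB_{xy}=-\frac14\sum_{x\ne y}(\dot S_{xx}+\dot S_{yy}-2\dot S_{xy})\,\mathbb EB_{xy},$$

where the second equality uses the zero row sums. Integrating proves (11).

If $\Phi$ is submodular, so is $\Phi^\epsilon$, and hence $B_{xy}\le0$ for $x\ne y$. Let $\epsilon\to0$ by dominated convergence, and extend to the boundary of the orthant by continuity. ∎

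**Lemma A.2 (Optimal shifts).** *There are $u_r,\delta_r\ge0$ with $\delta_0=\delta_K=0$ such that*

$$u_r+\delta_r=c_r\delta_{r-1}+s_r,\qquad\sum_ru_r^2/\xi_r^2=\tau.$$

*If $c_r=1$ and $\xi_r=\xi$ for all $r$, one can take $u=\operatorname{iso}(s)$.*

*Proof.* Maximize the strictly concave quadratic

$$Q(a)=2\sum_ra_rs_r-\sum_ra_r^2\xi_r^2$$

over the cone $\{a:a_{r-1}\le c_ra_r\text{ for }2\le r\le K\}$. Taking coordinatewise positive parts preserves the cone and does not decrease $Q$. The maximizer $a^*$ is therefore nonnegative.

The nonzero nonnegative vectors in the cone are exactly the positive multiples of the vectors $a$ in (7). Optimizing over the multiple gives

$$Q(a^*)=\sum_r(a_r^*)^2\xi_r^2=\tau.$$

The constraints are linear, so there are Lagrange multipliers $\delta_1,\dots,\delta_{K-1}\ge0$ satisfying

$$s_r-\xi_r^2a_r^*-\delta_r+c_r\delta_{r-1}=0,$$

with the convention $\delta_0=\delta_K=0$. Set $u_r=\xi_r^2a_r^*$.

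In the stated special case, the cone consists of the nondecreasing sequences and $\xi^2Q(a)=\|s\|^2-\|s-\xi^2a\|^2$. Thus $u=\operatorname{iso}(s)$. ∎

**Lemma A.3 (Finite sources).** *Inequality (10) holds for every submodular criterion.*

*Proof.* Take $u_r,\delta_r$ from Lemma A.2. Put $\theta_r=u_r/(u_r+\delta_r)$, with $0/0=0$, and define

$$Y_r=\theta_rT_r(W_{r-1},X)+\xi_rN_r.$$

Given these observations, define a trajectory for every candidate value $x$:

$$w_0(x)=W_0,\qquad w_r(x)=Y_r+(1-\theta_r)T_r(w_{r-1}(x),x).$$

The function $w_r$ is determined by $Y_1,\dots,Y_r$, and $w_r(X)=W_r$.

Measure Lipschitz constants in $x$ with respect to $\|\phi(x)-\phi(x')\|$. If $w_{r-1}$ is $\delta_{r-1}$-Lipschitz, then (5) makes $x\mapsto T_r(w_{r-1}(x),x)$ Lipschitz with constant $u_r+\delta_r$. By induction, $w_r$ is $\delta_r$-Lipschitz, and

$$f_r(x)=\theta_rT_r(w_{r-1}(x),x)/\xi_r$$

is $(u_r/\xi_r)$-Lipschitz. Since $\delta_K=0$, the function $w_K$ is constant. Hence $W_K$ is a function of $Y_1,\dots,Y_K$ alone.

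Let $q_r$ be the posterior of $X$ given $Y_1,\dots,Y_r$. Put $\tau_r=\sum_{k>r}u_k^2/\xi_k^2$ and $\Phi_r=\Gamma_{\sqrt{\tau_r}\phi}\Phi$, which is a submodular criterion. Given the past, $f_r$ is fixed and $Y_r/\xi_r=f_r(X)+N_r$. Lemma A.1 therefore yields

$$\mathbb E[\Phi_r(q_r)\mid Y_1,\dots,Y_{r-1}]=\Gamma_{f_r}\Phi_r(q_{r-1})\le\Gamma_{(u_r/\xi_r)\phi}\Phi_r(q_{r-1})=\Phi_{r-1}(q_{r-1}).$$

Iterating gives $\mathbb E\,\Phi(q_K)\le\Gamma_{\sqrt\tau\phi}\Phi(q_0)$. Finally, $P_{X|W_K}=\mathbb E[q_K\mid W_K]$, so Jensen's inequality proves (10). ∎

**Lemma A.4 (Soloff, Guntuboyina and Pitman [16]).** *If $s_1,\dots,s_R$ are exchangeable, then the $k$th coordinate of $\operatorname{iso}(s)$ has the law of the $k$th smallest of the running averages $r^{-1}\sum_{j\le r}s_j$, $1\le r\le R$.*

For i.i.d. variables of finite variance, summing second moments gives

$$\mathbb E\|\operatorname{iso}(s)\|^2=R(\mathbb Es_1)^2+H_R\operatorname{Var}(s_1). \tag{12}$$

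**Lemma A.5 (Stam's inequality; see [20]).** *A positive $C^1$ density $f$ on $\mathbb R^d$ with finite second moment and finite $J=\int f\|\nabla\log f\|^2$ has differential entropy at least $\frac d2\log(2\pi ed/J)$.*

## Appendix B. Detailed Proofs in Section IV

### A. Proof of Theorem IV.1

The criterion $\Phi(q)=\sum_xq_x\log(q_x/\|q\|_1)$ has mixed partial derivatives $-1/\|q\|_1$, so it is submodular. Its score is minus the conditional entropy. Lemma A.3 therefore proves the inequality for finite sources.

For a general source, draw independent copies $X_1,\dots,X_L$ and an independent uniform index $J$. Run (4) with source $X_J$. Conditionally on the copies, $J$ is a finite source, so

$$I(J;W_K\mid X_{1:L})\le I\big(J;\sqrt\tau\phi(X_J)+N\mid X_{1:L}\big)\le G(\phi(X);\tau).$$

Let $P_x$ be the law of $W_K$ when the source equals $x$. By symmetry, the left side equals

$$\mathbb E\,D\Big(P_{X_1}\,\Big\|\,\frac1L\sum_{j=1}^LP_{X_j}\Big).$$

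By the law of large numbers, the mixture converges weakly to $P_{W_K}$ almost surely. Lower semicontinuity of relative entropy and Fatou's lemma give $I(X;W_K)\le G(\phi(X);\tau)$.

The maximizer in (7) attains equality. The isotonic formula follows from Lemma A.2. ∎

### B. Proof of Theorem IV.2

The variable $V$ includes $M^i$ and is independent of $\bar M^i$. Given $V$, the variables $\bar M^i$, $W^{(i)}$ and $W$ form a Markov chain. Hence

$$I(W;\bar M^i\mid M^i)\le I(W;\bar M^i\mid V)\le I(W;W^{(i)}\mid V).$$

Condition on $V$, and put $c=1-\eta\alpha$ and $K=(t-i)R$. Take $X=W^{(i)}$ and $\phi(x)=x$. Let $T_1(w,x)$ be the first gradient step applied to $x$, and let the later maps act on $w$. Then (5) holds with $c_r=c$, $s_1=c$ and $s_r=0$ for $r>1$.

In (7) we have $a_r\ge a_1c^{1-r}$, with equality when every $\gamma_r=c$. Thus

$$\tau=\Big(\xi^2\sum_{r=1}^Kc^{-2r}\Big)^{-1}.$$

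This is the signal-to-noise ratio of $\widetilde W=c^KX+\xi\sum_rc^{K-r}N_r$. Apply Theorem IV.1 and average over $V$. ∎

### C. Proof of Theorem IV.3

For each source, condition on the remaining data and selections, and on the iterate just before the source is first used. These variables are independent of the source, so conditioning can only increase the information under consideration. By convexity and (8), condition (5) holds with $c_r=1$ and the following choices.

| Source | Feature $\phi$ | Schedule $s_r$ | $\tau$ |
|---|---|---|---|
| $\bar M^i$ | $\frac1n\sum_{\bar M^i}\psi$ | $\eta$ for $R$ steps, then $0$ for $(t-i)R$ steps | $\kappa/(t-i+1)$ |
| $M^i$ | $\sum_{M^i}\psi$ | $\eta/n$ for $R$ steps, then $\eta/\tilde n$ for $(t-i)R$ steps | $\kappa\big(n^{-2}+(t-i)\tilde n^{-2}\big)$ |
| $D^t$ | $\frac1n\sum_{D^t}\psi$ | $\eta$ for $R$ steps | $\kappa$ |
| $U^i$ | $\frac1{\tilde n}\sum_{M^i}\psi$ | $\eta$ for $(t-i)R$ steps | $\kappa(t-i)$ |

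The first schedule is nonincreasing, so its isotonic projection is constant and equal to its mean. The other schedules are their own projections.

The first three features have covariances $(n-\tilde n)\Sigma_i/n^2$, $\tilde n\Sigma_i$ and $\Sigma_i/n$. By the law of total covariance, the expected covariance of the last feature given $D^i$ is $(1/\tilde n-1/n)\Sigma_i$. Theorem IV.1, inequality (2) and concavity of the log-determinant give all four bounds.

In the equality case, $W$ is a function of $M^1$ plus

$$-\eta R\,\phi(\bar M^1)+\xi\sqrt{tR}\,N.$$

This observation has signal-to-noise ratio $\kappa/t$. Gaussian features also give equality in (2). ∎

### D. Proof of Theorem IV.4

Write $M^i=(Z_1,\dots,Z_{\tilde n})$, and let $V'$ contain all other data and all batch indices. Independence and the chain rule give

$$I(W_R;M^i)\le\sum_jI(W_R;Z_j\mid Z_{-j},V').$$

For the source $Z_j$ with feature $\psi$, condition (5) holds with $c_r=1$. We have $s_r=\eta/b$ when $j$ is in the $r$th batch, and $s_r=0$ otherwise. These values are i.i.d., with

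$$\mathbb Es_1=\frac\eta{\tilde n},\qquad\operatorname{Var}(s_1)=\frac{\eta^2}{\tilde n}\Big(\frac1b-\frac1{\tilde n}\Big).$$

By Theorem IV.1, (2) and Jensen's inequality, each summand is at most

$$\tfrac12\log\big|\mathbf I+\xi^{-2}\,\mathbb E\|\operatorname{iso}(s)\|^2\,\Sigma_i\big|.$$

Substituting (12) completes the proof. ∎

## Appendix C. Detailed Proofs in Section V

### A. Proof of Theorem V.1

Sufficiency is Lemma A.3. For necessity, fix $x\ne y$. Choose unit vectors $f(1),\dots,f(L)$ that are pairwise orthogonal, except that $\langle f(x),f(y)\rangle=1/2$. Compared with $e$, this reduces one squared distance from $2$ to $1$ and leaves the others unchanged.

For $\rho>0$, apply (10) with $K=1$, $\xi_1=1$, $\phi=e$, $s_1=\rho$ and $T_1(w,\cdot)=\rho f$. Since the prior is arbitrary, homogeneity gives $\Gamma_{\rho f}\Phi\le\Gamma_{\rho e}\Phi$ everywhere. Applying $\Gamma_{\epsilon e}$ gives the same inequality for $\Phi^\epsilon$.

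Formula (11), applied to $\rho f$ and $\rho e$, now shows that

$$\int_0^1\mathbb EB_{xy}(Q^{h_\theta})\,d\theta\le0.$$

As $\rho\to0$, dominated convergence gives $B_{xy}(q)\le0$ for every positive $q$. Thus all mixed partial derivatives of $\Phi^\epsilon$ are nonpositive, and $\Phi^\epsilon$ is submodular. So is its pointwise limit $\Phi$. ∎

### B. Proof of Theorem V.2

Let $J\sim\operatorname{Bin}(k+1,1/2)$, $W_0=J-k$ and $\Theta=J\bmod2$. For an observation $Y$, put $\zeta(Y)=\mathbb E[2\Theta-1\mid Y]$. Pinsker's inequality and the chi-squared bound give

$$\tfrac12\mathbb E\zeta^2\le I(\Theta;Y)\le\mathbb E\zeta^2.$$

*Noise alone.* Let $\varphi_K$ be the $N(0,K)$ density, and let $p_0,p_1$ be the conditional densities of $W_0+\sqrt KN$. Their difference is, up to sign and translation, $2^{-k}$ times the $(k+1)$st finite difference of $\varphi_K$. For a constant $C$ depending only on $k$,

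$$|p_1-p_0|(y)\le CK^{-(k+1)/2}e^{C|y|/\sqrt K}\varphi_K(y).$$

The atom at $W_0=0$ gives $p_0+p_1\ge2^{-k}\varphi_K$. Therefore

$$\mathbb E\zeta^2=\int\frac{(p_1-p_0)^2}{2(p_0+p_1)}=O(K^{-k-1}).$$

*With the objective.* The update is $W_r=(W_{r-1})_++1+N_r$. Under one value of $\Theta$, we always have $(W_0)_+=0$. Under the other, $(W_0)_+$ is $1$ with probability $2^{-k}$ and is $0$ otherwise.

Run chains from $0$ and $1$ with the same noise. Their difference stays in $[0,1]$, and equals $1$ as long as the lower chain has stayed nonnegative. By a union bound, the lower chain ever becomes negative with probability at most

$$\sum_{r\ge1}\Pr(N_1+\dots+N_r<-r)\le\tfrac12\sum_{r\ge1}e^{-r/2}<\tfrac45.$$

The conditional means of $W_K$ given $\Theta$ therefore differ by some $\Delta\ge2^{-k}/5$.

Given $W_0$, the variable $W_K$ is a $\sqrt K$-Lipschitz function of the noise, so its conditional variance is at most $K$ by the Gaussian Poincaré inequality. Its conditional means lie in an interval of length one. Thus $\operatorname{Var}(W_K)\le K+1$.

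Since $|\operatorname{Cov}(W_K,\zeta)|=\Delta/2$, Cauchy–Schwarz gives $\mathbb E\zeta^2\ge\Delta^2/(4(K+1))$. ∎

## Appendix D. Detailed Proofs in Section VI

### A. Proof of Theorem VI.1

First fix $W_0=w$, and let $A_r=\mathbf I-\eta\nabla^2F_r(W_{r-1})$. Obtain $C_r$ from $A_r$ by truncating its singular values at $\delta_r/\delta_{r-1}$. Define

$$\Delta_0=\mathbf I,\qquad\Delta_r=C_r\Delta_{r-1},\qquad E_r=(A_r-C_r)\Delta_{r-1}.$$

The matrices $\Delta_r$ and $E_r$ are determined before $N_r$ is drawn. They satisfy

$$\|\Delta_r\|\le\delta_r,\qquad\Delta_K=0,\qquad\|E_r\|_F^2\le\sum_j(\delta_{r-1}\sigma_{r,j}-\delta_r)_+^2.$$

Let $f$ be a bounded $C^1$ function with bounded gradient, and put $f_r(z)=\mathbb E[f(W_K)\mid W_r=z]$. The chain rule gives

$$\nabla f_{r-1}(W_{r-1})=A_r^\top\,\mathbb E[\nabla f_r(W_r)\mid W_0,\dots,W_{r-1}].$$

Using $A_r\Delta_{r-1}=\Delta_r+E_r$ and integrating by parts in $N_r$, we obtain

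$$\mathbb E[\Delta_{r-1}^\top\nabla f_{r-1}(W_{r-1})]-\mathbb E[\Delta_r^\top\nabla f_r(W_r)]=\mathbb E[E_r^\top\nabla f_r(W_r)]=\xi^{-1}\mathbb E[f(W_K)E_r^\top N_r].$$

Summing over $r$ yields

$$\nabla f_0(w)=\mathbb E[f(W_K)S],\qquad S=\xi^{-1}\sum_rE_r^\top N_r.$$

The transition density $p(y\mid w)$ of $W_K$ is positive and $C^1$ in $w$, because the first step is a $C^1$ map followed by Gaussian noise. Since $f$ is arbitrary,

$$\nabla_w\log p(W_K\mid w)=\mathbb E[S\mid W_K].$$

This score has mean zero. The summands of $S$ are orthogonal, so averaging over $W_0$ gives

$$\mathbb E\|\nabla_w\log p(W_K\mid W_0)\|^2\le\xi^{-2}\sum_r\mathbb E\|E_r\|_F^2\le d\bar\tau. \tag{13}$$

The posterior of $W_0$ given $W_K=y$ has density proportional to $p(y\mid\cdot)$ with respect to the prior. Apply $\mathrm{LSI}(v)$ to this posterior and average over $y$. By (13), $I(W_0;W_K)\le dv\bar\tau/2$.

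For a Gaussian prior, the posterior score is the sum of the prior score and the score in (13). The cross term has mean zero, so the expected posterior Fisher information is at most $d/v+d\bar\tau$. Lemma A.5 and Jensen's inequality give

$$h(W_0\mid W_K)\ge\frac d2\log\frac{2\pi e}{1/v+\bar\tau}.$$

Subtracting from $h(W_0)=\frac d2\log(2\pi ev)$ proves the second claim. ∎

### B. Proof of Theorem VI.2

Put $c=1+\eta\lambda$, $S_r=\sum_{k=r+1}^Kc^{-2k}$ and $\delta_r=c^rS_r/S_0$. Since $S_r\le c^{-2}S_{r-1}$, the sequence $\delta_r$ is nonincreasing. Also $c\delta_{r-1}-\delta_r=c^{-r}/S_0$.

Only negative Hessian eigenvalues can give singular values above one. Hence $\sum_j\mathbb E(\sigma_{r,j}-1)_+^2\le d\eta^2\lambda^2$. Apply Minkowski's inequality to

$$(\delta_{r-1}\sigma_{r,j}-\delta_r)_+\le\delta_{r-1}(\sigma_{r,j}-1)_++(\delta_{r-1}-\delta_r).$$

This gives

$$\bar\tau\le\xi^{-2}\sum_r(c\delta_{r-1}-\delta_r)^2=\frac1{\xi^2S_0},$$

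and Theorem VI.1 proves the bound. For the stated quadratic, $W_K=c^KW_0+\xi\sum_rc^{K-r}N_r$, which attains it. ∎

### C. Proof of Theorem VI.3

The Jacobian of each step is a matrix of norm at most $1-\eta\alpha$ plus a matrix of rank at most $m$. By Weyl's inequality, $\sigma_{r,j}\le\gamma$ for $j>m$. All singular values are at most $c$.

Choose $\delta_r=\gamma^r$ for $r<K$. Then

$$d\xi^2\bar\tau\le m(c-\gamma)^2\sum_{r=1}^{K-1}\gamma^{2r-2}+dc^2\gamma^{2K-2}.$$

Since $\gamma<1$, summing the geometric series and applying Theorem VI.1 proves the upper bound.

For the example, let $W_0\sim N(0,v\mathbf I)$, put $\beta=(c-1)/\eta$, and take

$$F_r(w)=\frac\alpha2\|w\|^2-\frac{\alpha+\beta}2\sum_{j=1}^mw_j^2.$$

The coordinates evolve independently. The first $m$ have limiting signal-to-noise ratio $(c^2-1)/\xi^2$, and the others have limiting ratio zero. ∎
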